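# INCREMENTAL MINIMUM-COST BIPARTITE MATCHING WITH ARBITRARY COSTS IN NEAR-LINEAR TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A fixed set of $n$ servers must be kept matched, at low cost, to requests that arrive one by one. For metric costs, Seth et al. (2026) maintain an $O(1/\delta^{0.631})$-approximate matching in $\widetilde O(n^{1+\delta})$ amortized time per request. For arbitrary costs, the standard method spends a $\Theta(n^2)$-time Hungarian search on each request. We give a randomized algorithm that explicitly maintains a $(1+\varepsilon)$-approximate minimum-cost matching of all requests under **arbitrary nonnegative costs**. Its amortized time per request is $\widetilde O(\varepsilon^{-1}n\log(n\Delta))$, where $\Delta$ is the spread of the costs. For fixed $\varepsilon$, this is within logarithmic factors of the time needed to read a request. The algorithm works against an adaptive adversary, and it also supports server withdrawals and cost increases.

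The algorithm is combinatorial, and finds each augmenting path by running Dijkstra's algorithm on a sparse random subgraph. As a by-product, it solves the static assignment problem exactly in near-quadratic time without an interior point method.

## 1 INTRODUCTION

A dispatch system with a fixed fleet has to revise its assignment whenever a new request comes in. The cost of serving a request is often not a distance. Travel times are asymmetric, long waits are penalized more than proportionally, and some vehicles cannot serve some customers at all.

The same issue arises in machine learning. The $p$-Wasserstein distance between two samples of size $n$ is

$$W_p(R,S)=\Big(\frac1n\min_{\mathbb M}\sum_{(r,s)\in \mathbb M}d(r,s)^p\Big)^{1/p},$$

where $\mathbb M$ ranges over perfect matchings. For $p>1$, including the widely used case $p=2$, the costs $d^p$ need not satisfy the triangle inequality.

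Seth et al. (2026) gave the first fast incremental algorithm for general metrics. It matches requests at several scales, and uses the triangle inequality to bound the cost of whatever each scale leaves unmatched. This argument loses a constant factor per scale. Without the triangle inequality it gives no bound, since a single leftover request can be arbitrarily expensive. They also single out an open problem: extending the guarantees of incremental flow algorithms to vertex arrivals, where the cost may be approximate but every request must be matched. We therefore ask:

> *Can a nearly optimal matching of all requests be maintained, for arbitrary costs, in about the time it takes to read the requests?*

**Problem 1 (Incremental Minimum-Cost Bipartite Matching)** *Let $S$ be a set of $n$ servers. Up to $n$ requests arrive online. Each request $r$ comes with a cost $c(r,s)\in\{0\}\cup[1,\Delta]\cup\{\infty\}$ for every $s\in S$. After each arrival, output a matching of all current requests to distinct servers whose cost is at most $1+\varepsilon$ times the minimum, or report that no finite-cost matching exists.*

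### 1.1 Our Contributions

We answer the question affirmatively. Throughout, $\widetilde O(\cdot)$ hides factors polylogarithmic in $n$.

**Theorem 1** *For any $0<\varepsilon\le1$, there is a randomized algorithm for Problem 1 whose outputs are always correct and whose total running time is, with high probability,*

$$\widetilde O\big(\varepsilon^{-1}n^2\log(n\Delta)\big).$$

*Amortized over $n$ arrivals, this is $\widetilde O(\varepsilon^{-1}n\log(n\Delta))$ per request. The requests may depend on the algorithm's earlier outputs.*

Compared with Seth et al. (2026), the ratio improves to $1+\varepsilon$, the factor $n^\delta$ disappears, and no metric is needed. Even offline, any finite approximation requires $\Omega(n^2)$ time, because a zero-cost permutation can be hidden in a matrix of ones.

We derive Theorem 1 from a more general statement.

**Problem 2 (Monotone Assignment)** *Let $|R|=|S|=n$, and let $c$ be an $R\times S$ matrix with entries in $\{0\}\cup[1,\Delta]\cup\{\infty\}$. An update raises any number of entries in one row or one column. After each update, output a $(1+\varepsilon)$-approximate minimum-cost perfect matching, or report that the optimum is infinite.*

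**Theorem 2** *Any $q$ updates to Problem 2 can be processed in total time $\widetilde O(qn+\varepsilon^{-1}n^2\log(n\Delta))$, with the same guarantees as in Theorem 1.*

To obtain Theorem 1, represent each future request by a row of zeros, and raise that row to its true costs when the request arrives. The zero rows take the unused servers at no cost. Withdrawing a server amounts to making its cost infinite for all real requests, which is one column update.

Section 4 draws three consequences.

- The bound of Theorem 1 holds for the $p$-Wasserstein objective for every $1\le p\le\infty$.
- The static assignment problem with integer costs at most $C$ has an exact $\widetilde O(n^2\log(nC))$-time augmenting-path algorithm.
- Under the OMv conjecture, the exponent of $1/\varepsilon$ in Theorem 2 cannot be lowered, and monotonicity cannot be dropped.

Unlike the algorithm of Seth et al., ours is randomized. Its running time is near-linear in the size of the full cost matrix, and does not improve when few costs are finite. We have not optimized the logarithmic factors or implemented the algorithm.

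### 1.2 Related Work

**Static algorithms.** The Hungarian method (Kuhn, 1955) can be implemented with one $O(n^2)$-time search per request. To our knowledge, this was the best published bound for Problem 1 with general costs. Gabow & Tarjan (1989) solve the static problem in $O(n^{2.5}\log(nC))$ time, and interior point methods bring this down to near-quadratic time (van den Brand et al., 2020; Chen et al., 2022). Combinatorial $n^{2+o(1)}$-time algorithms are known for bipartite matching and maximum flow without costs (Chuzhoy & Khanna, 2024; Bernstein et al., 2024).

**Dynamic algorithms.** Without costs, Bosek et al. (2014) maintain a maximum matching under request arrivals in $O(m\sqrt n)$ total time on graphs with $m$ edges. Zheng & Henzinger (2023) maintain an approximate *maximum-weight* matching under such arrivals, but that objective allows requests to stay unmatched. Goranci et al. (2025) maintain a constant-factor approximation in low-dimensional Euclidean space.

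Chen et al. (2024) maintain an approximate minimum-cost flow under edge insertions. There the optimum decreases over time, whereas arrivals make it increase. Closest to our setting is the decremental algorithm of van den Brand et al. (2024). It maintains the approximate *value* of a minimum-cost flow in almost-linear total time. It does not maintain the flow, and reporting even a single $s$–$t$ path is left open there.

**Ideas we borrow.**

- Solving a sampled problem and reweighting the violated constraints goes back to Clarkson (1995). Assadi (2024) applies it to matching.
- Karger & Levine (2002) search for augmenting paths in a sample. Li (2026) extends this to directed unit-capacity flow by reweighting edges to balance cuts.
- Van den Brand et al. (2024) use a barrier on dual slacks to handle monotone updates.
- Van den Brand et al. (2020) use expander decompositions to detect changing slacks.
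- Gupta et al. (2020) rematch recent requests in batches of geometrically increasing size.

The new ingredient is Lemma 6. It shows that averaging the dual certificates of failed searches gives a nearly feasible dual for the whole graph, while moving the slacks so little that they can be tracked in near-linear total time.

### 1.3 Overview of Techniques

After scaling, it suffices to solve a gap problem with a parameter $L=\Theta(n\log n)$. We must either keep a perfect matching of cost $\widetilde O(L)$, or prove that the optimum is at least $L/4$.

**Keeping the cost low.** When $k$ requests are free, we look for an augmenting path whose new edges cost less than $L/k$ in total. Completing any matching in this way adds $O(L\log n)$ to its cost. We redo recent augmentations in batches, following a binary counter, so every output results from only $O(\log n)$ completions. This takes $O(\log n)$ augmentations per update on average.

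**Searching a sample.** We can afford to search only $\widetilde O(n)$ sampled edges. When the search fails, its distance labels give a dual solution of value at least $L$ that is feasible on the sample. We keep a running average $y$ of these solutions. To draw the next sample, we group the edges by their slack under $y$, split each group into expanders, and take a few random edges at every vertex of every expander.

**Why failures are rare and cheap.** Within one expander, a dual that is feasible on the sample must loosen the edges much more than it tightens them, up to an additive error. We measure this with a potential that is exponential on negative slacks and logarithmic on positive ones. The exponential part keeps every slack above $-O(\log n)$. Hence, after $2L$ failures, $y$ proves the required lower bound. The logarithmic part shows that an average edge needs to be regrouped only polylogarithmically often, which pays for maintaining the expanders.

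## 2 PRELIMINARIES

We work with Problem 2. We assume that $n\ge200$, and that $q$, $1/\varepsilon$ and $\log\Delta$ are polynomially bounded in $n$. Arithmetic operations take unit time. "With high probability" means with probability $1-n^{-\gamma}$ for any desired constant $\gamma$.

Every pair in $R\times S$ is an edge. We write $w(\mathbb M)$ for the cost of a matching and $\mathcal M^\star$ for a current optimal perfect matching. For a function $y$ on $R\cup S$, let

$$D(y)=\sum_{r\in R}y(r)-\sum_{s\in S}y(s).$$

A function $u$ is a *feasible dual* if $u(r)-u(s)\le c(r,s)$ for every edge. In that case $D(u)\le w(\mathcal M^\star)$, and $u$ stays feasible under updates.

**Scaled costs.** Set

$$\beta=\lceil3\ln n\rceil,\qquad L=4n\beta,\qquad \Gamma=n+L(1+\ln n)(2+\log_2n).$$

The algorithm runs in *phases*. Until Section 3.2 we study a single phase, and assume that we are given a feasible dual $u$ and a unit $\eta>0$. The scaled costs are

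$$\widehat c(r,s)=\min\left\{L,\ \left\lfloor\frac{c(r,s)-u(r)+u(s)}{\eta}\right\rfloor\right\}.$$

They are integers in $[0,L]$ and never decrease during the phase.

**Slacks and levels.** The phase maintains weights $y:R\cup S\to[0,L]$, which need not be feasible. The *slack* of $e=(r,s)$ is $\sigma_e=\widehat c(r,s)-y(r)+y(s)$, so $\sigma_e\le 2L$. Define

$$\lambda(\sigma)=\begin{cases}\sigma&\text{if }\sigma\le0,\\ \ln(1+\sigma)&\text{if }\sigma\ge0.\end{cases}$$

This function is increasing and 1-Lipschitz, and $\sigma\le e^{\lambda(\sigma)}$. The *current level* of $e$ is $\lfloor\lambda(\sigma_e)\rfloor$.

**Pieces.** The *volume* of a vertex set in a graph is the sum of its degrees. A graph $X$ is a *$\phi$-expander* if every cut of $X$ is crossed by at least $\phi\cdot\mathrm{vol}$ edges, where $\mathrm{vol}$ is the smaller of the volumes of its two sides. We write $|X|$ for the number of edges of $X$ and $V(X)$ for its set of non-isolated vertices.

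The next lemma is a standard consequence of expander decomposition and pruning. It is proved in Appendix A.1.

**Lemma 1** *For some $\phi=\Omega(1/\log^3n)$, one can maintain a partition of the $n^2$ edges into subgraphs, called pieces, under an operation* REFILE$(F)$ *that moves the edges of $F$, and possibly others, into newly created pieces. With high probability, the following hold.*

1. *Every piece is a $\phi$-expander, and it only loses edges after its creation.*
2. *When a piece $X$ is created, all of its edges have the same current level. This value is denoted $i(X)$ and called the level of $X$.*
3. *For each $i$, the pieces of level $i$ satisfy $\sum_X|V(X)|=O(n\log^2n)$.*
4. *Initialization takes $\widetilde O(n^2)$ time, and* REFILE$(F)$ *takes $\widetilde O(|F|)$ amortized time. A uniformly random edge of a given piece at a given vertex can be drawn in $\widetilde O(1)$ time.*

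Let $h_i=\max\{1,e^i\}$. Each vertex $v$ of each piece $X$ has a counter $\mathrm{drift}_X(v)$, which is zero when $X$ is created. Two invariants hold whenever the algorithm draws a sample.

**(I1)** For every piece $X$ and every $v\in V(X)$, we have $\mathrm{drift}_X(v)\le h_{i(X)}/4$.

**(I2)** For every piece $X$ and every edge $e$ of $X$, we have $i(X)-1\le\lambda(\sigma_e)\le i(X)+2$.

## 3 INCREMENTAL SAMPLE-AND-RELABEL ALGORITHM

We describe one phase. Let $\kappa=\lceil\kappa_0\,\phi^{-1}\log^2n\rceil$, where $\kappa_0$ is a sufficiently large constant.

**Initialization.** Set $y=0$ and $\tau=0$, build the pieces, and output $\mathbb M_0=$ COMPLETE$(\emptyset)$.

**Update.** On the $t$-th update of the phase, first call REFILE on the edges of the updated row or column. Let $b$ be the largest power of two that divides $t$.

- If $b\ge n$, output $\mathbb M_t=$ COMPLETE$(\emptyset)$.
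- Otherwise, copy $\mathbb M_{t-b}$ and remove every edge that lies in a row or column named by one of the last $b$ updates. Apply COMPLETE to the result and output it as $\mathbb M_t$.

**Complete.** Given a matching $\mathbb M$, repeat the following *round* until $\mathbb M$ is perfect. Let $k$ be the current number of free requests, and let $\ell=\lceil L/k\rceil$.

- **Sample.** For every piece $X$ and every $v\in V(X)$, draw $\kappa$ edges of $X$ at $v$, uniformly and independently. Let $H$ be the set of all edges drawn.
- **Search.** Form a digraph with an arc $r\to s$ of length $\widehat c(r,s)$ for each $(r,s)\in H$, and an arc $s\to r$ of length $0$ for each $(r,s)\in\mathbb M$. Use Dijkstra's algorithm to compute the distance $\mathrm{dist}(v)$ from the set of free requests to every vertex $v$.
- **Augment.** If some free server has distance less than $\ell$, augment $\mathbb M$ along a simple shortest path to it.
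- **Relabel.** Otherwise, do the following.
  1. Let $z(v)=\max\{0,\ell-\mathrm{dist}(v)\}$ and $f=z-y$.
  2. Increment $\tau$, let $\theta=1/(2L+\tau)$, and set $y\leftarrow y+\theta f$.
  3. For every piece $X$, let $\mu_X$ be a median of $f$ on $V(X)$, with vertices weighted by their degrees in $X$. Add $\theta|f(v)-\mu_X|$ to $\mathrm{drift}_X(v)$ for each $v\in V(X)$.
  4. For every pair $(X,v)$ with $\mathrm{drift}_X(v)>h_{i(X)}/4$, collect all edges of $X$ at $v$. Call REFILE on the collected edges.
  5. If $\tau=2L$, the phase *expires* immediately.

### 3.1 Analysis

**Cost.** The first three lemmas hold for every outcome of the random choices.

**Lemma 2** *Every matching output by the phase satisfies $w(\mathbb M_t)\le D(u)+\eta\Gamma$.*

***Proof.*** With $k$ free requests, an augmenting path has integer length at most $\ell-1<L/k$. Its length is the total scaled cost of the edges that it adds. So every added edge has scaled cost less than $L$, and one call to COMPLETE raises the scaled cost of the matching by at most $\sum_{k\le n}L/k\le L(1+\ln n)$.

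The edges that $\mathbb M_t$ inherits from $\mathbb M_{t-b}$ have not changed in cost. Also, $t-b$ is either zero or divisible by $2b$. Hence $\mathbb M_t$ arises from the empty matching through at most $2+\log_2n$ calls to COMPLETE, and its scaled cost is at most $\Gamma-n$.

None of its edges is affected by the truncation at $L$, so each satisfies $c(r,s)\le u(r)-u(s)+\eta(\widehat c(r,s)+1)$. Summing over the perfect matching $\mathbb M_t$ gives the claim. $\square$

**Lemma 3** *In every relabel, $z$ takes values in $[0,L]$, $D(z)\ge L$, and $z(r)-z(s)\le\widehat c(r,s)$ for all $(r,s)\in H$. Consequently $y$ stays in $[0,L]$, and $D(y)\ge L/2$ when the phase expires.*

***Proof.*** The range of $z$ follows from $\ell\le L$. The inequality on $H$ follows from $\mathrm{dist}(s)\le\mathrm{dist}(r)+\widehat c(r,s)$.

The only arc into a matched request comes from its server and has length zero, so matched pairs contribute nothing to $D(z)$. Free requests have $z=\ell$. Free servers have $z=0$, because the search failed. Thus $D(z)=k\ell\ge L$.

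By induction, after $\tau$ relabels with vectors $z_1,\dots,z_\tau$ we have $y=(z_1+\dots+z_\tau)/(2L+\tau)$. Both claims about $y$ follow. $\square$

**Lemma 4** *Invariants (I1) and (I2) hold at the start of every round.*

The proof is in Appendix A.2.

**Sampling.** Fix a piece $X$ and a set $U\subseteq V(X)$. Let $\mathrm{out}(U)$ be the set of edges $(r,s)$ of $X$ with $r\in U$ and $s\notin U$. Let $\mathrm{in}(U)$ be the set of those with $s\in U$ and $r\notin U$. We call a sample $H$ *good* if, for every piece $X$ and every $U\subseteq V(X)$,

$$H\cap\mathrm{out}(U)=\emptyset\quad\Longrightarrow\quad|\mathrm{out}(U)|\le|\mathrm{in}(U)|/400.$$

**Lemma 5** *Conditioned on any history in which all current pieces are $\phi$-expanders, the next sample is good with high probability.*

The proof is a union bound, given in Appendix A.3. For the rest of this subsection, assume that the guarantees of Lemma 1 hold and that every sample is good.

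**Relabel operations.** For a relabel and an edge $e=(r,s)$, write $g_e=f(r)-f(s)$. The relabel changes the slack of $e$ from $\sigma_e$ to $\sigma_e-\theta g_e$. Define the *movement* of the relabel as

$$\mathcal V=\theta\sum_Xe^{-i(X)}\sum_{e\in X}|g_e|,$$

where the sum is over the pieces from which the sample was drawn. The next lemma is the core of the analysis.

**Lemma 6** *Throughout the phase, every edge has slack at least $-\beta$. The total movement of all relabels in the phase is $O(n^2\log n)$.*

***Proof.*** We use the potential

$$\Psi=\sum_e\psi(\sigma_e),\qquad\text{where}\quad\psi(\sigma)=\int_\sigma^{2L}e^{-\lambda(x)}\,dx .$$

Each term is nonnegative. All slacks are initially nonnegative, so initially $\Psi\le n^2\ln(1+2L)$. An update can only raise slacks, so it cannot increase $\Psi$.

Now consider one relabel and one piece $X$. Put $i=i(X)$ and $a=e^{i+2}$. Writing $x^+=\max\{x,0\}$, let

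$$P=\sum_{e\in X}g_e^+,\qquad N=\sum_{e\in X}(-g_e)^+ .$$

Thus $P$ measures how much the relabel tightens the edges of $X$, and $N$ measures how much it loosens them.

*Step 1: loosening dominates tightening.* For a sampled edge $e=(r,s)$ of $X$, Lemma 3 and (I2) give

$$g_e\le\widehat c(r,s)-y(r)+y(s)=\sigma_e\le e^{\lambda(\sigma_e)}\le a,$$

where $y$ and $\sigma_e$ are the values before the relabel. For $x\in\mathbb R$, define the following subset of $V(X)$:

$$U_x=\{r:f(r)-a>x\}\cup\{s:f(s)>x\}.$$

An edge $e=(r,s)$ lies in $\mathrm{out}(U_x)$ exactly when $f(s)\le x<f(r)-a$. These values of $x$ form an interval of length $(g_e-a)^+$. Likewise, $e$ lies in $\mathrm{in}(U_x)$ for an interval of length $(a-g_e)^+$.

No sampled edge lies in any $\mathrm{out}(U_x)$, since sampled edges have $g_e\le a$. As $H$ is good, $|\mathrm{out}(U_x)|\le|\mathrm{in}(U_x)|/400$ for every $x$. Integrating over $x$ gives

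$$\sum_{e\in X}(g_e-a)^+\le\frac1{400}\sum_{e\in X}(a-g_e)^+\le\frac{a|X|+N}{400}.$$

Since $g_e^+\le a+(g_e-a)^+$, we obtain

$$P\le2a|X|+N/400.\tag{1}$$

*Step 2: the potential pays for the movement.* We have $|g_e|\le2L$ and $\theta\le1/(2L)$, so each slack moves by at most $1$. By (I2) and the Lipschitz property, $\lambda$ stays in $[i-2,i+3]$ along the way. The integrand of $\psi$ therefore stays between $e^{-i}/21$ and $8e^{-i}$. So the contribution of $X$ to $\Psi$ changes by at most $\theta e^{-i}(8P-N/21)$.

Using (1) and $9/400<1/42$,

$$8P-\frac N{21}\ \le\ 9P-\frac N{42}-\frac{P+N}{42}\ \le\ 18a|X|-\frac{P+N}{42}.$$

Since $18ae^{-i}=18e^2\le144$, summing over all pieces yields

$$\Psi_{\rm after}-\Psi_{\rm before}\le144\,\theta n^2-\mathcal V/42.\tag{2}$$

*Step 3: summing over the phase.* There are at most $2L$ relabels, so their values of $\theta$ sum to at most $1$. By (2), at every moment

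$$\Psi+\frac1{42}\sum\mathcal V\ \le\ n^2\big(144+\ln(1+2L)\big)\ \le\ n^3-1,$$

where the sum is over the relabels so far and the last step uses $n\ge200$. The first inequality bounds the total movement. If $\sigma_e<0$, then $e^{-\sigma_e}-1\le\psi(\sigma_e)\le n^3-1$, so $\sigma_e\ge-3\ln n\ge-\beta$. $\square$

**Update Time.** We now charge the maintenance of the pieces to the movement.

**Lemma 7** *A phase that receives $t$ updates takes $\widetilde O(n^2+tn)$ time.*

***Proof.*** *Time per round.* By Lemma 6, all slacks lie in $[-\beta,2L]$, so only $O(\log n)$ levels occur. By Lemma 1, $\sum_X|V(X)|=O(n\log^3n)$. Hence $|H|=\widetilde O(n)$, and a round takes $\widetilde O(n)$ time apart from its call to REFILE.

*Number of rounds.* There are at most $2L$ relabels. Initialization makes at most $n$ augmentations. A perfect matching has one edge in each row and each column, so an update with parameter $b$ makes at most $\min\{b,n\}$ augmentations. At most $t/b$ updates have a given parameter $b$, and at most $t/n$ have $b\ge n$. The number of rounds is therefore $O((n+t)\log n)$.

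*Refiling.* Updates pass $tn$ edges to REFILE. It remains to count the edges collected by relabels.

Fix a relabel and a piece $X$. For $x\ge\mu_X$, the set $\{v:f(v)>x\}$ has at most half the volume of $X$. The same holds for $\{v:f(v)<x\}$ when $x\le\mu_X$. Applying expansion to these sets and integrating over $x$ gives

$$\sum_{v\in V(X)}\deg_X(v)\,|f(v)-\mu_X|\le\frac1\phi\sum_{e\in X}|g_e|.\tag{3}$$

Whenever $\mathrm{drift}_X(v)$ grows by $\xi$, give the pair $(X,v)$ a credit of $4\xi\deg_X(v)/h_{i(X)}$. The edges of $X$ at $v$ are collected at most once, and only after the counter exceeds $h_{i(X)}/4$. Degrees in $X$ never increase, so at that time the credit is at least the number of edges collected.

By (3) and $1/h_i\le e^{-i}$, one relabel hands out at most $4\mathcal V/\phi$ credit. By Lemma 6, the total credit is $\widetilde O(n^2)$. Lemma 1 now bounds the time spent in REFILE by $\widetilde O(n^2+tn)$. $\square$

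### 3.2 Removing the Assumption on $u$ and $\eta$

We start with $u=0$ and run each phase with

$$\eta=\frac{\varepsilon\max\{1,D(u)\}}{2\Gamma}.$$

When a phase expires, we check in $O(n^2)$ time that every slack is at least $-\beta$. If so, we set

$$u(r)\leftarrow u(r)+\eta\,(y(r)-\beta)\quad(r\in R),\qquad u(s)\leftarrow u(s)+\eta\,y(s)\quad(s\in S).\tag{4}$$

If the check fails, we leave $u$ unchanged. In either case, we start a new phase on the current matrix, and the next matching produced answers the pending update. If $D(u)$ ever exceeds $n\Delta$, we report from then on that the optimum is infinite.

**Lemma 8** *Step (4) keeps $u$ feasible and increases $D(u)$ by at least $\eta L/4$.*

***Proof.*** The check gives $\eta\,(y(r)-\beta-y(s))\le\eta\,\widehat c(r,s)\le c(r,s)-u(r)+u(s)$, so the new dual is feasible. By Lemma 3, the increase is $\eta\,(D(y)-n\beta)\ge\eta\,(L/2-L/4)$. $\square$

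***Proof of Theorem 2.*** The dual $u$ is always feasible, so $D(u)\le w(\mathcal M^\star)$. A finite optimum is at most $n\Delta$, so a report of an infinite optimum is correct. By Lemma 2, every output satisfies

$$w(\mathbb M_t)\le w(\mathcal M^\star)+\tfrac\varepsilon2\max\{1,w(\mathcal M^\star)\}.$$

If $w(\mathcal M^\star)\ge1$, this gives the required ratio. Otherwise $w(\mathcal M^\star)=0$ and $w(\mathbb M_t)<1$, which forces $w(\mathbb M_t)=0$. Thus correctness does not depend on the random choices.

For the running time, suppose that no decomposition fails and every sample is good. By Lemma 6, every check passes. By Lemma 8 and $\Gamma/L=O(\log^2n)$, each expired phase increases $D(u)$ by $\Omega(\varepsilon/\log^2n)\cdot\max\{1,D(u)\}$. Hence there are $O(\varepsilon^{-1}\log^2n\,\log(n\Delta))$ phases. Summing Lemma 7 over them gives the stated time.

Until a first failure, the algorithm makes only polynomially many decompositions and samples. Each uses fresh randomness after its input is fixed. A union bound therefore shows that, with high probability, none fails, even when the updates are chosen adaptively. $\square$

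## 4 CONSEQUENCES AND LIMITS

**Corollary 1** *Let $1\le p\le\infty$, and let all request–server distances lie in $\{0\}\cup[1,\Delta]$. Within the time bound of Theorem 1, one can maintain a matching of all requests whose vector of edge lengths has $\ell_p$ norm at most $1+\varepsilon$ times the minimum.*

***Proof.*** Let $p'=\min\{p,4\varepsilon^{-1}\ln n\}$. Apply Theorem 1 to the costs $d^{p'}$ with accuracy $\varepsilon'=\min\{1,p'\varepsilon/4\}$. The $\ell_{p'}$ norm is approximated within $(1+\varepsilon')^{1/p'}\le e^{\varepsilon/4}$. If $p'<p$, the two norms differ by a factor of at most $n^{1/p'}=e^{\varepsilon/4}$. The overall ratio is at most $e^{\varepsilon/2}\le1+\varepsilon$. Finally, $\log(n\Delta^{p'})/\varepsilon'=\widetilde O(\varepsilon^{-1}\log(n\Delta))$. $\square$

For polynomially bounded costs, the next running time is already known through interior point methods (van den Brand et al., 2020). Here it is reached by augmenting paths, improving on the $O(n^{2.5}\log(nC))$ bound of Gabow & Tarjan (1989).

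**Corollary 2** *Given an $n\times n$ matrix with entries in $\{0,1,\dots,C\}$, repeated phases compute an exact minimum-cost perfect matching in $\widetilde O(n^2\log(nC))$ time with high probability.*

***Proof.*** Start with $u=0$ and $\eta=C$, and run phases without updates. If a phase expires, perform the check and step (4). If it outputs $\mathbb M_0$ and $\eta\Gamma<1$, then $\mathbb M_0$ is optimal by Lemma 2 and integrality, and we stop. If it outputs $\mathbb M_0$ and $\eta\Gamma\ge1$, halve $\eta$.

The inequality $w(\mathcal M^\star)-D(u)\le2\eta\Gamma$ holds initially, and by Lemma 2 it holds after each halving. By Lemmas 6 and 8, with high probability at most $8\Gamma/L=O(\log^2n)$ phases expire for each value of $\eta$. There are $O(\log(nC))$ such values, and each phase takes $\widetilde O(n^2)$ time. $\square$

Lastly, we record two limits, using a standard type of reduction. In the OuMv problem, one is given a Boolean $N\times N$ matrix $A$ and then $N$ pairs of Boolean vectors $(x,x')$. The Boolean product $x^{\top}Ax'$ must be output before the next pair arrives. The OMv conjecture implies that this cannot be done in $O(N^{3-\gamma})$ total time for any $\gamma>0$, even with bounded error (Henzinger et al., 2015).

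**Proposition 1** *Assume the OMv conjecture, and let $0<\gamma<1$.*

1. *No algorithm for Problem 2 handles $n$ updates in $n^{2+o(1)}\varepsilon^{-(1-\gamma)}$ time for all $\varepsilon$, even when $\Delta\le n$.*
2. *If updates may also lower entries, no algorithm with a finite approximation ratio handles $n$ updates in $O(n^{3-\gamma})$ time.*

***Proof.*** We may assume $A\ne0$. Create requests $r^*,a_i,b_j$ and servers $s^*,a_i',b_j'$ for $1\le i,j\le N$, so that $n=2N+1$. The edges $(a_i,a_i')$ and $(b_j,b_j')$ cost zero, and so does $(a_i,b_j')$ when $A_{ij}=1$. The edges $(r^*,a_i')$ and $(b_j,s^*)$ start at cost zero. All other costs are infinite. The optimum is the minimum of $c(r^*,a_i')+c(b_j,s^*)$ over all pairs with $A_{ij}=1$.

For the $k$-th query, use two updates to set $c(r^*,a_i')=k+1-x_i$ and $c(b_j,s^*)=k+1-x'_j$. No entry decreases. The optimum is $2k$ if $x^\top Ax'=1$, and at least $2k+1$ otherwise. Accuracy $\varepsilon=1/(3N)$ distinguishes these cases, which proves the first part. For the second part, use $k=0$ in every query. $\square$

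## APPENDIX

## A DETAILS OF ALGORITHM AND ANALYSIS

### A.1 Maintaining the Pieces

We use two results of Saranurak & Wang (2019, Theorems 1.2 and 1.3).

- **Decomposition.** Given a graph with $m$ edges and a parameter $\varphi\in(0,1)$, a randomized algorithm partitions the vertices in $O(m\log^4m/\varphi)$ time. With high probability, every part induces a $\varphi$-expander and $O(\varphi m\log^3m)$ edges run between parts.
- **Pruning.** Suppose that a $\varphi$-expander with $m$ edges undergoes $k\le\varphi m/10$ online edge deletions. A deterministic algorithm maintains a growing vertex set $Z$ in $O(k\log m/\varphi^2)$ total time. After $j$ deletions, $Z$ has volume at most $8j/\varphi$, and the remaining graph induced on the complement of $Z$ is a $(\varphi/6)$-expander.

***Proof of Lemma 1.*** We follow the bucketing scheme of Bernstein et al. (2022). Choose $\varphi=\Theta(1/\log^3n)$ so that the decomposition leaves at most half of the edges between parts, and set $\phi=\varphi/6$.

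*Building.* To build an edge set, group its edges by current level. In each group, apply the decomposition, make each part that contains an edge into a piece, and repeat on the edges between parts. Once fewer than $n$ edges remain, make each of them a piece by itself, noting that a single edge is a 1-expander.

The randomized routine is thus called only on graphs with at least $n$ edges, so its failure probability is polynomially small in $n$. There are $O(\log n)$ repetitions, and each produces vertex-disjoint pieces. Building therefore takes $\widetilde O(1)$ time per edge, and gives $\sum_X|V(X)|=O(n\log n)$ for each level.

*Buckets.* The pieces are kept in buckets $0,1,\dots,\lceil2\log_2n\rceil$, where bucket $j$ holds at most $2^j$ edges. Initially all edges are built into the top bucket. The pieces in a bucket always come from a single build, which gives property 3.

*Removing edges.* REFILE$(F)$ deletes each edge of $F$ from its piece and runs pruning. The deleted edges, and all edges of the piece at pruned vertices, are *evicted*. If a deletion would exceed the limit allowed by pruning, we evict the whole piece instead. In both cases, the total number of evictions from a piece is $O(1/\varphi)$ times the number of deletions requested from it. Every surviving piece is a $\phi$-expander.

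*Reinserting edges.* If any edges were evicted, take the smallest $j$ such that these edges, together with those in buckets $0,\dots,j$, number at most $2^j$. Build all of them into bucket $j$, emptying the lower buckets. By the minimality of $j$, at least half of them were evicted or came from lower buckets, and we charge the build to those edges. Between two evictions an edge only moves to higher buckets, so it is charged $O(\log n)$ times. This gives the amortized time bound.

Finally, the edges at each vertex of each piece are stored in an array, which supports deletion and uniform sampling. $\square$

### A.2 The Invariants

***Proof of Lemma 4.*** When $\mathrm{drift}_X(v)$ exceeds its limit, all edges of $X$ at $v$ are refiled, and $v$ leaves $V(X)$. New pieces have zero counters. This proves (I1).

For (I2), let $e=(r,s)$ belong to a piece $X$ of level $i$. Let $\sigma^0$ be its slack when $X$ was created, so $i\le\lambda(\sigma^0)<i+1$. The cost of $e$ has not changed since then, as otherwise $e$ would have been refiled. Each relabel has changed its slack by

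$$\theta|f(r)-f(s)|\le\theta|f(r)-\mu_X|+\theta|f(s)-\mu_X|.$$

By (I1), it follows that $|\sigma_e-\sigma^0|\le h_i/2$.

If $i\le0$, then $h_i=1$, so $\lambda$ has changed by at most $1/2$. If $i\ge1$, then $1+\sigma^0\ge e^i=h_i$. In this case $(1+\sigma_e)/(1+\sigma^0)\in[1/2,3/2]$ and $\sigma_e>0$, so $\lambda$ has changed by at most $\ln2$. In both cases, $i-1\le\lambda(\sigma_e)\le i+2$. $\square$

### A.3 Sampling Analysis

***Proof of Lemma 5.*** Fix a piece $X$, and measure degrees and volumes in $X$. Let $J=1+\lfloor\log_2n\rfloor$.

Consider a set $U$ with $|\mathrm{out}(U)|>|\mathrm{in}(U)|/400$. Let $W$ be whichever of $U$ and $V(X)\setminus U$ has smaller volume. By expansion,

$$|\mathrm{out}(U)|\ge\phi\,\mathrm{vol}(W)/401.$$

Assign each edge to an endpoint of smaller degree. Degrees lie in $[1,n]$. So for some power of two $d$, at least a $1/J$ fraction of $\mathrm{out}(U)$ is assigned to vertices with degree in $[d,2d)$. Call this nonempty set of edges $Q$.

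Let $W_d=\{v\in W:\deg(v)\ge d\}$ and $j=|W_d|$. Both endpoints of every edge of $Q$ have degree at least $d$, and one of them is in $W$. Hence $j\ge1$. Moreover, $Q$ is determined by $d$, the set $W_d$, and one bit saying whether $W=U$. For a given $j$, there are therefore at most $2J(2n)^j$ possible sets $Q$. Since $\mathrm{vol}(W)\ge jd$, each of them satisfies

$$|Q|\ge\frac{\phi\,jd}{401J}.$$

Suppose that $q_v$ edges of $Q$ are assigned to $v$. The draws at different vertices are independent, so

$$\Pr[H\cap Q=\emptyset]\le\prod_v\Big(1-\frac{q_v}{\deg(v)}\Big)^{\kappa}\le\exp\Big(-\frac{\kappa|Q|}{2d}\Big)\le\exp\Big(-\frac{\kappa\phi j}{802J}\Big)=n^{-\Omega(\kappa_0j)}.$$

Sum this bound over the possible sets $Q$, over $j\ge1$, and over the at most $n^2$ pieces. For large $\kappa_0$, the total is $n^{-\Omega(\kappa_0)}$. Outside this event, $H$ meets $\mathrm{out}(U)$ for every set $U$ with $|\mathrm{out}(U)|>|\mathrm{in}(U)|/400$, so $H$ is good. $\square$
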